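# Chance-Constrained Linear Quadratic Gaussian Games: Small-Noise Limit and Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite-horizon linear quadratic Gaussian games, a shared chance constraint is commonly replaced by a tightened constraint on the expected state. We ask whether the two games have nearly the same equilibria when the noise is small. We consider affine state feedback, shared multipliers, and half-space constraints that the preceding inputs can move independently. Under a stagewise solvability assumption, we prove that the chance-constrained game has an equilibrium at every noise level, and we describe its small-noise limits. With one player, the limit trajectory solves the mean-constrained problem. With several players, for generic data and under dimension conditions, a mean-constrained equilibrium with a constraint active after the first step stays at a positive distance from all chance-constrained equilibria. The inverse problems also differ. With invertible dynamics, known input weights, and known or suitably decoupled state weights, one chance-constrained policy determines its multipliers. A mean-constrained policy leaves the multipliers of its active constraints arbitrary.

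## I. Introduction

Safety requirements for noisy multi-agent systems are usually stated as chance constraints. For Gaussian states, such a constraint asks the mean to keep a margin proportional to a standard deviation. Freezing this margin gives a linear constraint on the mean. Ren and Kamgarpour [1] motivate their inverse constrained linear quadratic Gaussian (LQG) game in this way.

The margin vanishes with the noise, so one expects the two games to agree in the limit. We show that they generally do not. A player facing a chance constraint can shrink the margin by using stronger feedback. At noise level $\sigma$, this gains order $\sigma$ and costs order $\sigma^2$, so the change in the gains survives as $\sigma\to0$. The other players anticipate the stronger feedback and change their nominal inputs.

Existing methods for chance-constrained feedback games use a precomputed covariance, within either dual ascent [2] or an augmented Lagrangian scheme [3]. Other works optimize input sequences [4] or constrain means directly [5]. These formulations leave out the incentive to reduce the margin by feedback. For a single agent, Messerer and Diehl [6] showed that optimizing such margins adds a quadratic weight to the Riccati recursion. We use the same idea for each player's best response.

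For deterministic games with hard constraints, Laine et al. [7] define generalized feedback Nash equilibria and compute them from equality-constrained stage games; see also [8]. Without constraints, it is classical that noise selects the feedback equilibrium among closed-loop equilibria [9], [10]. To our knowledge, the equilibrium selected under chance constraints has not been determined.

In the inverse direction, the costs that generate a given policy are characterized in [11] without constraints and in [1] with mean constraints. The identifiability of the multipliers is left open in [1].

Under a rank condition on the constraints (Assumption 1), we make four contributions.

- Under stagewise solvability (Assumption 2), we characterize all shared-multiplier equilibria of the chance-constrained game and prove that one exists (Theorem 1).
- Under the same assumption, we describe the small-noise limits. For almost all linear costs, the description is exact and the convergence rate is $\mathcal O(\sigma)$ (Theorem 2).
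- For generic games with at least two players and suitable dimensions, mean-constrained equilibria with a constraint active after the first step are not such limits (Theorem 3).
- With invertible dynamics and suitable prior knowledge of the quadratic weights, the feedback gains identify the multipliers of chance constraints (Theorem 4).

*Notations:* We write $[a]=\{1,\dots,a\}$ and $\|x\|_P^2=x^\top Px$. A symbol without a player or time index denotes the collection over that index. In particular, $B_t=[B_t^1\ \cdots\ B_t^N]$, and $K_t$ stacks the gains $K_t^i$. "Almost every" refers to Lebesgue measure.

## II. LQG games with chance constraints

Consider $N$ players with state $x_t\in\mathbb R^{n_x}$, inputs $u_t^i\in\mathbb R^{n_u}$, and dynamics

$$x_{t+1}=A_tx_t+\sum_{i=1}^N B_t^iu_t^i+\sigma w_t,\qquad t=0,\dots,T-1. \tag{1}$$

Here $\sigma>0$, and $x_0\sim\mathcal N(\mu_0,\sigma^2\Sigma_0)$ and $w_t\sim\mathcal N(0,W_t)$ are independent, with $\Sigma_0,W_t\succ0$. Player $i$ chooses a policy $u_t^i=-K_t^ix_t-\alpha_t^i$ to minimize

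$$\mathcal J^i=\mathbb E\sum_{t=0}^{T-1}\Big(\tfrac12\|x_{t+1}\|^2_{Q^i_{t+1}}+l_{t+1}^{i\top}x_{t+1}+\tfrac12\|u_t^i\|^2_{R_t^i}\Big), \tag{2}$$

where $Q_t^i\succeq0$ and $R_t^i\succ0$. Define

$$\mu_t=\mathbb Ex_t,\quad v_t=\mathbb Eu_t,\quad F_t=A_t-B_tK_t,\quad A_t^{-i}=A_t-\sum_{j\ne i}B_t^jK_t^j.$$

The covariance of $x_t$ is $\sigma^2\Sigma_t$, where $\Sigma_{t+1}=F_t\Sigma_tF_t^\top+W_t$.

The players share $O$ constraints. Constraint $k$ acts at time $t_k\in[T]$ and requires $\Pr(c_k^\top x_{t_k}+d_k\le0)\ge1-\delta_k$, with $0<\delta_k<1/2$. Let $z_k>0$ be the standard normal $(1-\delta_k)$-quantile. The constraint is equivalent to

$$h_k:=g_k+\sigma z_ks_k\le0,\qquad g_k:=c_k^\top\mu_{t_k}+d_k,\qquad s_k:=(c_k^\top\Sigma_{t_k}c_k)^{1/2}. \tag{3}$$

Let $C_t$ have as its $o_t$ columns the vectors $c_k$ with $t_k=t$. For $y\in\mathbb R^O$, let $y_{(t)}$ be the corresponding subvector. The following assumption holds throughout.

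**Assumption 1.** Each $B_{t-1}^\top C_t$ has full column rank.

**Definition 1.** A *chance equilibrium* is a joint policy together with a multiplier $\lambda\ge0$ such that $h\le0$, $\lambda^\top h=0$, and each player's policy minimizes $\mathcal J^i+\lambda^\top h$ given the others. A *mean equilibrium* with margin $b$ is defined in the same way, with $h$ replaced by $g+b$ for a fixed vector $b$. We take $b=0$ unless stated otherwise.

Each is a generalized Nash equilibrium of its game, meaning that it is feasible and no player has a profitable feasible deviation. Mean equilibria are the solution concept of [1], [2].

**Example 1.** Let $x_t\in\mathbb R$ be the clearance that $N$ vehicles still have to create, with $x_{t+1}=x_t+\sum_iu_t^i+\sigma w_t$ and $\mu_0=1$. Vehicle $i$ pays $\frac12\mathbb E\sum_t(u_t^i)^2$, and the shared constraint is $\Pr(x_T\le0)\ge1-\delta$.

**Problem 1.** Determine the limits of chance equilibria as $\sigma\to0$, and decide whether their trajectories are those of mean equilibria.

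### A. Characterization of best responses

**Lemma 1.** Fix $\lambda\ge0$ and the policies of all players except $i$. For a policy of player $i$, set

$$\gamma_k=\frac{z_k\lambda_k}{\sigma s_k},\qquad \Gamma_t=\operatorname{diag}(\gamma_{(t)}). \tag{4}$$

The policy minimizes $\mathcal J^i+\lambda^\top h$ if and only if it is a stationary point. This holds if and only if, at all times,

$$R_t^iv_t^i+B_t^{i\top}\psi_{t+1}^i=0, \tag{5a}$$

$$\psi_t^i=Q_t^i\mu_t+l_t^i+C_t\lambda_{(t)}+(A_t^{-i})^\top\psi_{t+1}^i, \tag{5b}$$

$$R_t^iK_t^i=B_t^{i\top}\Pi_{t+1}^iF_t, \tag{6a}$$

$$\Pi_t^i=Q_t^i+C_t\Gamma_tC_t^\top+K_t^{i\top}R_t^iK_t^i+F_t^\top\Pi_{t+1}^iF_t. \tag{6b}$$

At $t=T$, the last term of (5b) and the last two terms of (6b) are absent. The same statements hold for $\mathcal J^i+\lambda^\top g$ with $\gamma=0$.

The proof is in Appendix A. Equation (6b) shows how a multiplier changes the gains, and (5b) shows how those gains change the other players' mean inputs. At an equilibrium, feasibility gives $g_k<0$, and complementarity turns (4) into

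$$\gamma_k=z_k^2\lambda_k/|g_k|. \tag{7}$$

### B. Existence of chance equilibria

The weights $\gamma_k$ can diverge as $\sigma\to0$. We therefore work with $\tau_k=\gamma_k/(1+\gamma_k)$ and use a recursion that remains defined at $\tau_k=1$.

Fix $\tau\in[0,1]^O$ and $\beta\in\mathbb R^O$, and start from $V_T^i(x)=\frac12\|x\|^2_{Q_T^i}+l_T^{i\top}x$. At stage $t=T-1,\dots,0$, write $C=C_{t+1}$, $D=\operatorname{diag}(\tau_{(t+1)})$ and $y=A_tx+B_tu$. For each state $x$, solve the following linear system for $(u,r)$:

$$R_t^iu^i+B_t^{i\top}\big(\nabla V_{t+1}^i(y)+CDr\big)=0,\qquad i\in[N], \tag{8a}$$

$$C^\top y+d_{(t+1)}+\beta_{(t+1)}=(I-D)r. \tag{8b}$$

For $t\ge1$, use this solution to define

$$V_t^i(x)=\tfrac12\|x\|^2_{Q_t^i}+l_t^{i\top}x+\tfrac12\|u^i\|^2_{R_t^i}+V_{t+1}^i(y)+\tfrac12r^\top D(I-D)r. \tag{8c}$$

Each $V_t^i$ is quadratic, with a Hessian $P_t^i\succeq0$ that does not depend on $l$, $d$ or $\beta$. The coefficient of $u$ in (8a) is the matrix $\Phi_t$ with blocks $B_t^{i\top}P_{t+1}^iB_t^j$, plus $R_t^i$ on the diagonal.

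**Assumption 2.** For every $\tau\in[0,1]^O$, the system (8a)–(8b) is nonsingular at every stage.

At $\tau=0$, this is the usual solvability condition for the coupled Riccati equations [10]. Since the cube is compact, the assumption persists under small changes of the data. It holds automatically in the following class.

**Lemma 2.** Assumption 2 holds if, at each $t$, the matrices $B_t^i(R_t^i)^{-1}B_t^{i\top}$ are nonnegative multiples of a common matrix. This covers one player, scalar states, and games in which one player moves at a time.

*Proof.* Let $S$ be the sum of these matrices, and write them as $\rho_iS$ with $\rho_i\ge0$ and $\sum_i\rho_i=1$. A solution of the homogeneous system has $y=B_tu=-Sa$, where $a=\sum_i\rho_iP_{t+1}^iy+CDr$. It also satisfies $C^\top y=(I-D)r$. Hence

$$-a^\top Sa=a^\top y=\sum_i\rho_i\|y\|^2_{P_{t+1}^i}+r^\top D(I-D)r\ge0.$$

Thus $y=-Sa=0$, so $(I-D)r=0$ and $SCDr=0$. Assumption 1 gives $Dr=0$. Therefore $r=0$, and then $u=0$. $\square$

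The recursion produces an affine policy $\pi(\tau,\beta)$. Its gains depend only on $\tau$, and so do the numbers $s_k(\tau)$. For $\sigma\ge0$, let $\pi^\sigma(\tau)$ be this policy with

$$\beta_k=\sigma(z_k+z_k^{-1})s_k(\tau).$$

Let $r^\sigma(\tau)\in\mathbb R^O$ collect the values of $r$ along its mean trajectory. Under Assumption 2, all these maps are smooth in $(\sigma,\tau)$ for $\tau$ in a neighborhood of the cube. By (8b), the constraint values of $\pi^\sigma(\tau)$ are

$$h_k^\sigma(\tau)=(1-\tau_k)r_k^\sigma(\tau)-\sigma s_k(\tau)/z_k. \tag{9}$$

**Theorem 1.** Under Assumptions 1 and 2, for every $\sigma>0$ the set

$$\mathcal E_\sigma=\{\tau\in[0,1]^O:\ h_k^\sigma(\tau)\le0,\ \ \tau_kh_k^\sigma(\tau)=0\ \text{ for all }k\}$$

is nonempty. Its points correspond bijectively to chance equilibria, through the policy $\pi^\sigma(\tau)$ and the multiplier $\lambda_k=\tau_kr_k^\sigma(\tau)$.

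*Proof.* By Brouwer's theorem, the map that projects $\tau+h^\sigma(\tau)$ onto the cube has a fixed point. If $\tau_k=1$, then (9) gives $h_k^\sigma<0$. Thus neither a fixed point nor a point of $\mathcal E_\sigma$ has a coordinate equal to one. The remaining fixed-point conditions are exactly those defining $\mathcal E_\sigma$.

For the correspondence, let $\tau\in[0,1)^O$ and $\gamma_k=\tau_k/(1-\tau_k)$. After eliminating $r$, recursion (8) is dynamic programming for the unconstrained game in which every player also pays

$$\tfrac12\,\mathbb E\sum_k\gamma_k(c_k^\top x_{t_k}+d_k+\beta_k)^2.$$

Every $x_t$ has a positive density, so an affine best response must agree with the dynamic programming minimizer at every state. Hence $\pi(\tau,\beta)$ is the only affine Nash equilibrium of this game. Apply Lemma 1 to that game with zero multiplier. It follows that $\pi(\tau,\beta)$ is the only policy that satisfies, for all players, (6) with this $\gamma$ and (5) with $\lambda_k=\gamma_k(g_k+\beta_k)$. By (8b), this value of $\lambda_k$ equals $\tau_kr_k$.

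If $\beta_k=\sigma(z_k+z_k^{-1})s_k$ and $\gamma_kh_k=0$, then

$$\gamma_k(g_k+\beta_k)=\gamma_k(h_k+\sigma s_k/z_k)=\gamma_k\sigma s_k/z_k.$$

For $\tau\in\mathcal E_\sigma$, this gives (4), $\lambda\ge0$ and complementarity, so Lemma 1 yields a chance equilibrium.

Conversely, given a chance equilibrium, define $\gamma$ by (4) and $\beta$ as above. The same identity shows that its policy is $\pi(\tau,\beta)=\pi^\sigma(\tau)$, with $\tau\in\mathcal E_\sigma$. The two constructions are inverse to each other. $\square$

**Remark 1.** Assumption 2 cannot simply be dropped. Take $T=1$, $N=2$, $\mu_0=0$, $l=0$, $B_0=I_2$ and $R_0^i=1$. Let $Q_1^i=a_ia_i^\top$ with $a_1=(1,4)^\top$ and $a_2=(4,1)^\top$, and let $c=(1,-1)^\top$ and $d=1$. Then (5) gives $g=1+\lambda>0$, so there is no chance equilibrium.

## III. The small-noise limit

We first describe the limits and then compare them with mean equilibria.

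### A. Characterization of the limit

Define

$$\mathcal E_0=\{\tau\in[0,1]^O:\ \tau_kr_k^0(\tau)\ge0\ge(1-\tau_k)r_k^0(\tau)\ \text{ for all }k\}. \tag{10}$$

Neither $\mathcal E_0$ nor $\pi^0$ depends on the risk levels or the noise covariances.

**Theorem 2.** Let Assumptions 1 and 2 hold.

(i) Every sequence of chance equilibria with $\sigma\to0$ has a subsequence converging to the policy $\pi^0(\tau)$ and multiplier $\lambda_k=\tau_kr_k^0(\tau)$, for some $\tau\in\mathcal E_0$.

(ii) For almost every $l$, the set $\mathcal E_0$ is finite. For such $l$ and all small $\sigma$, the set $\mathcal E_\sigma$ consists of exactly one point within $\mathcal O(\sigma)$ of each point of $\mathcal E_0$.

(iii) Suppose $\tau\in\mathcal E_0$ and all $r_k^0(\tau)$ are nonzero. Then $\pi^0(\tau)$ is a local feedback equilibrium of the noise-free game with hard constraints, in the following sense. From any state near $\mu_t$ at time $t$, it satisfies all later constraints. Moreover, each player's input minimizes its stage cost plus its cost-to-go under the policy, subject to the constraints at time $t+1$.

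*Proof.* (i) Take a convergent subsequence $\tau^\sigma\to\tau$ with $\tau^\sigma\in\mathcal E_\sigma$. The policies and multipliers converge by continuity. Passing to the limit in $\lambda\ge0$ and $h^\sigma\le0$ gives (10).

(ii) This follows from transversality and the implicit function theorem. The complete argument is in Appendix B.

(iii) By (10), $\tau_k=1$ when $r_k^0>0$, and $\tau_k=0$ when $r_k^0<0$. Hence $D(I-D)=0$, and $V_t^i$ is the actual cost-to-go. The signs of $r$ persist along trajectories starting near $\mu_t$. On these trajectories, (8a)–(8b) are the Karush–Kuhn–Tucker (KKT) conditions of each player's convex stage problem, with multiplier $Dr\ge0$ and constraint value $(I-D)r\le0$. $\square$

In the limit, each constraint is in one of three regimes.

| Parameter | Constraint value | Multiplier | Effect on the feedback |
|---|---|---|---|
| $\tau_k=0$ | $g_k\le0$ | $\lambda_k=0$ | None |
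| $0<\tau_k<1$ | $g_k=0$ | $\lambda_k=0$ | Finite extra weight $\gamma_k$ |
| $\tau_k=1$ | $g_k=0$ | $\lambda_k\ge0$ | Exact correction, $c_k^\top F_{t_k-1}=0$ |

Part (iii) connects the first and third regimes to the equilibria of [7]. The middle regime has no counterpart in the mean-constrained game, since the constraint shapes the policy although its multiplier is zero. Section V-B gives an example.

### B. Separation from mean equilibria

For $N=1$, equations (5) do not involve the gains. Every limit in Theorem 2 therefore solves the strictly convex mean-constrained problem for $v$. With several players, the opposite is typical.

**Theorem 3.** Let $N\ge2$, $n_x>n_u$, and $o_t\le\min\{n_x,(N-1)n_u\}$ for all $t$. The following holds for almost every $(A,B,C,Q,R)$, every $(\mu_0,d)$, and every $l$ outside a finite union of affine hyperplanes.

Let $v$ be the mean input of any mean equilibrium in which a constraint with $t_k\ge2$ is active.

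(i) There is $\eta>0$ such that the mean input $v'$ of every chance equilibrium, at every $\sigma>0$, satisfies $\|v'-v\|\ge\eta$.

(ii) If also $o_t<n_u$ for all $t$, the same holds for every generalized Nash equilibrium of the chance-constrained game, whether or not its multipliers are shared.

The theorem does not need Assumption 2. Part (ii) shows that the gap is not caused by sharing the multipliers. Its dimension conditions cover two planar vehicles with one collision constraint per step.

*Proof sketch.* Suppose $v'\to v$, and let $t+1$ be the last time with an active constraint. The multipliers at that time converge, so (7) forces the active weights to diverge. The gains at time $t$ then converge to gains that correct the active constraints exactly. Through (5b), this changes the optimality conditions at time $t-1$ by a term that, for generic $l$, no multiplier can cancel. Appendix C gives the complete proof.

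**Remark 2.** A vanishing margin, such as the $\mathcal O(\sigma)$ margin of [2], does not close the gap. In the setting of Theorem 3, all mean equilibria have the same gains. By (5) and Assumption 1, $\lambda$ is then an affine function of $v$. Any limit of mean equilibria as $b\to0$ is therefore a mean equilibrium with $b=0$.

**Remark 3.** Mean equilibria remain approximate equilibria in terms of incentives. Suppose $b_k=\sigma z_ks_k$, evaluated at the policy's own gains, so that the policy satisfies (3). Any deviation satisfying (3) has $g\le0$. By Lagrangian optimality it saves at most $\lambda^\top b$, which is $\mathcal O(\sigma)$ for bounded $\lambda$. Theorem 3 shows that there need not be an exact equilibrium nearby.

## IV. Identification of the multipliers

A purpose of the inverse problem in [1] is to tell whether a maneuver is caused by an objective or by a constraint. Under chance constraints, the gains carry this information.

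Suppose the observer knows $A$, $B$, $\mu_0$, $R$, the constraints with their risk levels, and the exact policy. Suppose also that $(Q_t^i)_{i\in[N]}$ lies in a known set on which the map

$$\big((Q_t^i)_i,\Gamma\big)\mapsto\big(B_{t-1}^{i\top}(Q_t^i+C_t\Gamma C_t^\top)\big)_i,\qquad\Gamma\text{ diagonal}, \tag{11}$$

is injective. By Assumption 1, this holds when $Q$ is known.

It also holds for unknown tracking weights if each player fully actuates its own block of the state and weights only that block, provided each constraint couples two players and each pair has at most one constraint per step. In that case, the off-diagonal blocks in (11) determine $\Gamma$, and the diagonal blocks then determine $Q$.

**Theorem 4.** Let Assumption 1 hold, let every $A_t$ be invertible, and let (11) be injective for every $t$.

(i) One chance-equilibrium policy determines $Q$ and $\lambda$. It also determines $l$ if it is known that $l_t^i\in\operatorname{range}B_{t-1}^i$ for all $i,t$.

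(ii) Take a mean equilibrium and any $\hat\lambda\ge0$ that vanishes on its inactive constraints. The same policy is a mean equilibrium with multiplier $\hat\lambda$, for the same $Q,R$ and some $\hat l$ with $\hat l_t^i-l_t^i\in\operatorname{range}B_{t-1}^i$.

*Proof.* (i) Equation (6a) gives

$$A_t=\Big(I+\sum_iB_t^i(R_t^i)^{-1}B_t^{i\top}\Pi_{t+1}^i\Big)F_t. \tag{12}$$

Thus $F_t$ is invertible and, as in [11], $B_t^{i\top}\Pi_{t+1}^i=R_t^iK_t^iF_t^{-1}$ is known. Proceed backward from $t=T$. With the later matrices $\Pi^i$ known, (6b) gives the value of (11) at time $t$. This determines $Q_t$, $\Gamma_t$ and $\Pi_t$. Equation (7) then gives

$$\lambda_k=\gamma_k|g_k|/z_k^2.$$

Finally, if the later linear terms are known, (5) determines $B_{t-1}^{i\top}l_t^i$. This determines $l_t^i$ within the stated range.

(ii) Going backward, choose $\hat l_t^i-l_t^i\in\operatorname{range}B_{t-1}^i$ so that $B_{t-1}^{i\top}\psi_t^i$ keeps its original value when $\lambda$ is replaced by $\hat\lambda$. Then (5) still holds, and (6) is unchanged because $\gamma=0$. $\square$

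Fitting the mean-constrained model to chance-constrained behavior instead forces large cost parameters.

**Corollary 1.** Let Assumptions 1 and 2 hold and every $A_t$ be invertible. Consider chance equilibria with $\sigma\to0$ in which some $\lambda_k$ stays bounded away from zero. There is $\kappa>0$ such that, for small $\sigma$, any weights $\hat Q_t^i\succeq0$, $\hat R_t^i\succeq I$ that reproduce their gains in a mean equilibrium satisfy $\max_{i,t}\{\|\hat Q_t^i\|,\|\hat R_t^i\|\}\ge\kappa/\sigma$.

*Proof.* Since $h_k=0$ and $r_k^\sigma\ge\lambda_k$, equation (9) gives $1-\tau_k=\mathcal O(\sigma)$. Differentiating (8b) in $x$ gives $c_k^\top F_{t_k-1}=\mathcal O(\sigma)$. Thus $\|F_{t_k-1}^{-1}\|$ is at least of order $1/\sigma$. By (12) for the fitted weights, so is some $\|\hat\Pi_{t_k}^i\|$. The gains are bounded on the cube, so (6b) with $\gamma=0$ bounds $\|\hat\Pi^i_{t_k}\|$ by a constant times the largest fitted weight. $\square$

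With this normalization, the parameter bound $\xi$ that enters the transferability estimate of [1] diverges as the demonstrations become less noisy.

## V. Case studies

Both games below satisfy Assumption 2 by Lemma 2 and are solved analytically.

### A. Size of the gap

We return to Example 1. The mean equilibrium has $K=0$ and $v_t^i=-1/(NT)$. The vehicles spread their effort evenly, and each pays $1/(2N^2T)$.

For the chance-constrained limit, the last stage of (8) gives $r=x/(1+(N-1)\tau)$. At each earlier stage, all players have the same continuation value $\frac12py^2$ with $p\ge0$, so $y=x/(1+Np)$. Hence $r^0(\tau)>0$ for every $\tau$, and $\mathcal E_0=\{1\}$. All chance equilibria converge to $\pi^0(1)$.

Let $\frac12p_jx^2$ be the limiting cost with $j$ steps left. Then $p_1=N^{-2}$ and $p_{j+1}=p_j(1+p_j)/(1+Np_j)^2$, or equivalently

$$\frac1{p_{j+1}}=\frac1{p_j}+2N-1+\frac{(N-1)^2p_j}{1+p_j}.$$

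This gives first $1/p_j\ge(2N-1)j$, and then $1/p_j=(2N-1)j+\mathcal O(\log(j+1))$. The ratio of the limiting cost to the mean-equilibrium cost therefore satisfies

$$N^2Tp_T\longrightarrow\frac{N^2}{2N-1}\qquad(T\to\infty),$$

which is unbounded in $N$. The ratio of the two final inputs is

$$T\prod_{j=1}^{T-1}(1+Np_j)^{-1}=\Theta\big(T^{(N-1)/(2N-1)}\big).$$

Two vehicles thus make a final correction of order $T^{1/3}$ times the one predicted by the mean-constrained model. Each delays because the other will help later. This free riding is familiar in feedback games [12]. Here it arises entirely from the dependence of the safety margin on the gains.

### B. A binding constraint with a vanishing multiplier

Let $N=T=n_x=2$, $n_u=1$, $A_t=I$, $\mu_0=0$, $l=0$ and $R_t^i=1$. Player 1 moves first and player 2 second, with $B_0^1=(1,0)^\top$, $B_1^2=(0,1)^\top$ and $B_0^2=B_1^1=0$. The only nonzero state weight is $Q_2^1=aa^\top$, where $a=(1,4)^\top$. There is one terminal constraint, with $c=(1,1)^\top$ and $d=1$.

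In a mean equilibrium, (5) gives $v_1^2=-\lambda$ and $v_0^1=3\lambda/2$. Then $g=1+\lambda/2>0$. No mean equilibrium exists for any margin $b\ge0$, and the complementarity problem for the multiplier in [1] is infeasible.

By Theorem 1, a chance equilibrium exists for every $\sigma>0$. With $\beta=0$, recursion (8) gives $r=u_0^1+1$ and $u_1^2=-\tau r$. Player 1 minimizes

$$\tfrac12(r-1)^2+\tfrac12\big((1-4\tau)r-1\big)^2+\tfrac12\tau(1-\tau)r^2,$$

so

$$r^0(\tau)=\frac{2-4\tau}{1+(1-4\tau)^2+\tau(1-\tau)},\qquad\mathcal E_0=\{1/2\}.$$

In the limit, $v_0^1=-1$, $v_1^2=0$ and $\lambda=0$. Player 2 spends nothing, but its readiness to correct half of any violation induces player 1 to meet the constraint alone. The zero of $r^0$ is simple, so this regime persists under small changes of the data.

## VI. Conclusion

In a generic feedback game of the dimensions in Theorem 3, freezing the margin of a chance constraint that binds after the first step changes the equilibrium by an amount that does not vanish with the noise. Under stagewise solvability, the exact equilibria exist, and one recursion on a compact cube describes them and their limits. Given suitable knowledge of the quadratic weights, the same change in the gains makes the multipliers identifiable.

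The analysis is restricted to individual half-space constraints, and Assumption 1 excludes simultaneous two-sided bounds and constraints of higher relative degree. These cases, joint chance constraints, and identification from finite samples remain open.

## Appendix A: Proof of Lemma 1

With the other policies fixed, the mean satisfies

$$\mu_{t+1}=A_t^{-i}\mu_t+B_t^iv_t^i-\sum_{j\ne i}B_t^j\alpha_t^j.$$

Since $\alpha_t^i=-v_t^i-K_t^i\mu_t$, the pair $(v^i,K^i)$ is a smooth global coordinate system for player $i$'s policies. Put $\tilde x=(x-\mu)/\sigma$ and $\tilde u^i=(u^i-v^i)/\sigma$. The Lagrangian separates as $f_1(v^i)+\sigma^2f_2(K^i)$.

The function $f_1$ is a strictly convex quadratic whose gradient is the left side of (5a). The other part is

$$f_2=H+\sum_k\frac{z_k\lambda_k}{\sigma}s_k,\qquad H=\tfrac12\,\mathbb E\sum_t\big(\|\tilde x_{t+1}\|^2_{Q_{t+1}^i}+\|\tilde u_t^i\|^2_{R_t^i}\big).$$

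Freeze $\gamma$ at its value (4) for the given policy, and set $f_3=H+\frac12\sum_k\gamma_ks_k^2$. At that policy, $f_2$ and $f_3$ have the same gradient. The function $f_3$ is an LQG cost with state weights $Q_t^i+C_t\Gamma_tC_t^\top$, so

$$\nabla_{K_t^i}f_3=(R_t^iK_t^i-B_t^{i\top}\Pi_{t+1}^iF_t)\Sigma_t.$$

As $\Sigma_t\succ0$, stationarity is equivalent to (5)–(6).

It remains to show that (6) implies global minimality of $f_2$. Extend $f_2$ and $f_3$ to the Hilbert space of square-integrable inputs $\tilde u^i$ for which $\tilde u_t^i$ is a function of $(x_0,w_0,\dots,w_{t-1})$. To do so, use $\tilde x_{t+1}=A_t^{-i}\tilde x_t+B_t^i\tilde u_t^i+w_t$ and $s_k=\|c_k^\top\tilde x_{t_k}\|_{L^2}$. Since $\tilde x$ is affine in $\tilde u^i$, both functionals are convex.

Equations (6) are the Riccati equations for $f_3$, so the given input minimizes $f_3$ on this space. Because $s_k>0$, both functionals are differentiable at that input, with equal derivatives. The derivative of $f_2$ therefore vanishes, and convexity gives minimality.

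Taking $z=0$ gives the statement for $g$. $\square$

## Appendix B: Proof of Theorem 2(ii)

For $\tau\in\mathcal E_0$, let $\mathcal I_0$, $\mathcal I_1$ and $\mathcal I$ index the coordinates equal to zero, equal to one, and strictly between. Call $\tau$ *nondegenerate* if $r_k^0(\tau)\ne0$ on $\mathcal I_0\cup\mathcal I_1$ and $\partial r_{\mathcal I}^0/\partial\tau_{\mathcal I}$ is invertible.

### A. Nondegeneracy is generic

We first show that, for fixed $\tau$, the affine map $l\mapsto r^0(\tau)$ is onto. The vector $\zeta_t^i=\nabla V_t^i(0)$ equals $l_t^i$ plus an affine function of $\zeta_{t+1}$. Hence all the $\zeta_t^i$ can be chosen freely.

At a fixed state $x$, add $Ca$ to every $\zeta_{t+1}^i$. The solution of (8a)–(8b) changes by $(\dot u,\dot r)$, where

$$\Phi_t\dot u+B_t^\top C(D\dot r+a)=0,\qquad C^\top B_t\dot u=(I-D)\dot r.$$

If $\dot r=0$, then $(\dot u,a)$ solves the homogeneous stage system with $D=I$. The matrix $\Phi_t$ does not depend on this stage's $D$, so Assumption 2 gives $a=0$. Thus $a\mapsto\dot r$ is bijective. Since $\mu_t$ depends only on $\zeta_1,\dots,\zeta_t$, we can prescribe $r_{(1)},\dots,r_{(T)}$ successively. This proves surjectivity.

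We use parametric transversality [13]: if $f(\tau,l)$ is smooth and $\partial f/\partial l$ is everywhere onto, then zero is a regular value of $f(\cdot,l)$ for almost every $l$. Apply it on each relatively open face of the cube, with free coordinates $\mathcal I$.

Taking $f=r_{\mathcal I}^0$ gives the required invertibility. Taking $f=r^0_{\mathcal I\cup\{k\}}$ with $k\notin\mathcal I$ shows that this map has no zeros, since it has more components than variables. There are finitely many faces, so for almost every $l$ all points of $\mathcal E_0$ are nondegenerate.

### B. Continuation to positive noise

Near a nondegenerate point, consider the equations

$$\tau_k=0\quad(k\in\mathcal I_0),\qquad h_k^\sigma(\tau)=0\quad(k\in\mathcal I\cup\mathcal I_1).$$

At that point and $\sigma=0$, the Jacobian in $(\tau_{\mathcal I_1},\tau_{\mathcal I})$ is block triangular. Its diagonal blocks are $-\operatorname{diag}(r^0_{\mathcal I_1})$ and $\operatorname{diag}(1-\tau_{\mathcal I})\,\partial r^0_{\mathcal I}/\partial\tau_{\mathcal I}$, both invertible. The implicit function theorem gives a locally unique solution $\tau^\sigma=\tau+\mathcal O(\sigma)$.

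For small $\sigma>0$, we have $h_k^\sigma<0$ on $\mathcal I_0$. On $\mathcal I_1$, equation (9) gives $1-\tau_k^\sigma=\sigma s_k/(z_kr_k^\sigma)>0$. Hence $\tau^\sigma\in\mathcal E_\sigma$.

Conversely, the strict signs force every nearby point of $\mathcal E_\sigma$ to solve the displayed equations for all small $\sigma\ge0$. In particular, the points of the compact set $\mathcal E_0$ are isolated, so it is finite. By the proof of part (i), $\mathcal E_\sigma$ lies in these neighborhoods for all small $\sigma$. $\square$

## Appendix C: Proof of Theorem 3

Here $K^\circ$, $F^\circ$, $P^\circ$ and $\Phi$ refer to the unconstrained recursion, $\tau=0$. For almost all data, the following conditions hold.

- Every $B_m^i$ has full column rank, and so does every $[B_m^2\ \cdots\ B_m^N]^\top C_{m+1}$.
- In case (ii), every $B_m^{i\top}C_{m+1}$ has full column rank.
- Every $\Phi_m$ is invertible. So is $\bar C^\top B_m\Phi_m^{-1}B_m^\top\bar C$, for every nonempty column submatrix $\bar C$ of $C_{m+1}$.

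The first two follow from the dimension conditions. The determinants in the third are rational functions of the data, and they are nonzero at $Q=0$, $R=I$ when the first condition holds. By Lemma 1, every mean equilibrium then has gains $K^\circ$.

For $t\ge1$ and a nonempty column submatrix $\bar C$ of $C_{t+1}$, define

$$\Delta=\Phi_t^{-1}B_t^\top\bar C\,\big(\bar C^\top B_t\Phi_t^{-1}B_t^\top\bar C\big)^{-1}\bar C^\top F_t^\circ,$$

with row blocks $\Delta^j$. Given costates $\psi$, define

$$\chi^i=B_{t-1}^{i\top}\sum_{j\ne i}\Delta^{j\top}B_t^{j\top}\psi_{t+1}^i.$$

Let $Y_t=\operatorname{range}(B_{t-1}^\top C_t)$ in case (i), and $Y_t=\prod_i\operatorname{range}(B_{t-1}^{i\top}C_t)$ in case (ii).

### A. A necessary condition for approximation

**Lemma 3.** Consider a mean equilibrium whose last active constraints occur at time $t+1\ge2$. Let $\bar C$ collect their columns, and suppose their multipliers are positive. If its mean input is a limit of mean inputs of the equilibria considered in case (i) or (ii), then $\chi\in Y_t$.

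*Proof.* Use primes for the approximating sequence. In case (ii), the Jacobian of $h$ with respect to $v^i$ is block triangular, with diagonal blocks $C_{m+1}^\top B_m^i$ of full row rank. Each player therefore has a KKT multiplier $\lambda'^i$. In case (i), put $\lambda'^i=\lambda'$. In both cases, Lemma 1 gives (5)–(7) for each player with its own multiplier. Also, $v'\to v$ implies $\mu'\to\mu$ and $g'\to g$.

We show by backward induction that, for $m=T,\dots,t+1$,

$$\lambda'^i_{(m)}\to\lambda_{(m)},\qquad\psi'^i_m\to\psi^i_m,\qquad\Pi'^i_m-C_m\Gamma'^i_mC_m^\top\to P_m^{\circ i}.$$

At $m=T$, the third limit is immediate, as is the convergence of $\psi'^i_m-C_m\lambda'^i_{(m)}$ to $\psi^i_m-C_m\lambda_{(m)}$. Given these two facts at time $m$, equation (5a) at time $m-1$ and the rank conditions give the first two limits.

If $m>t+1$, the constraints at time $m$ have $g_k<0$ and $\lambda_k=0$, so (7) gives $\gamma'^i_k\to0$. Then (6a) and the invertibility of $\Phi_{m-1}$ give $K'_{m-1}\to K^\circ_{m-1}$. Equations (5b) and (6b) supply the two facts at time $m-1$, which completes the induction.

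At time $t+1$, the weights of inactive constraints again tend to zero. For active constraints, (7) gives $\gamma'^i_k\to\infty$ and $\gamma'^i_k/\gamma'^1_k\to1$. Let $\bar\Gamma'$ be the diagonal matrix of player 1's active weights, and introduce $L'$ through

$$\bar C^\top F'_t=(\bar\Gamma')^{-1}L'.$$

Together with (6a), this is a linear system in $(K'_t,L')$. Its coefficients converge to those of

$$\Phi_t(K-K_t^\circ)=B_t^\top\bar CL,\qquad\bar C^\top(A_t-B_tK)=0.$$

The limiting system is nonsingular, and its solution has $K=K_t^\circ+\Delta$. Hence $K'_t\to K_t^\circ+\Delta$.

Subtract the two versions of (5b) at time $t$ and multiply by $B_{t-1}^{i\top}$. The left side tends to zero by (5a), so

$$B_{t-1}^{i\top}C_t\big(\lambda'^i_{(t)}-\lambda_{(t)}\big)\to\chi^i,\qquad i\in[N].$$

The stacked left sides lie in the closed subspace $Y_t$. $\square$

### B. The necessary condition fails for generic linear costs

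Consider the following condition on $(A,B,C,Q,R)$.

**(G)** For every $t\in[T-1]$ and every nonempty $\bar C$, there are a player $i$ and $\phi\in\ker B_t^{i\top}$ such that the vector with $i$th block $(B_t\Delta B_{t-1}^i)^\top\phi$, and all other blocks zero, is outside $Y_t$.

Assume (G), and fix an active set $\mathcal A$ whose last time is $t+1\ge2$. Let $\mathcal S$ consist of all $(\psi,\lambda_{\mathcal A})$ for which the inputs $v_m^i=-(R_m^i)^{-1}B_m^{i\top}\psi_{m+1}^i$ give $g_{\mathcal A}=0$. We impose no sign conditions, and set $\lambda_k=0$ outside $\mathcal A$.

The affine map $\psi\mapsto g$ is onto. Indeed, taking $\psi_{m+1}^i=C_{m+1}a_{m+1}$ for all $i$ gives a block triangular map with negative definite diagonal blocks

$$-C_{m+1}^\top\sum_iB_m^i(R_m^i)^{-1}B_m^{i\top}C_{m+1}.$$

Thus $\mathcal S$ is an affine space of dimension $NTn_x$, which is also the dimension of $l$. Equation (5b), with gains $K^\circ$, defines $l$ as an affine function on $\mathcal S$. Every mean equilibrium with active set $\mathcal A$ gives a point of $\mathcal S$ that maps to its own $l$.

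Each set $\{\lambda_k=0\}$ with $k\in\mathcal A$ is a proper affine subspace of $\mathcal S$. The set $\{\chi\in Y_t\}$ is also proper, or empty. To see this, add $\phi$ to $\psi_{t+1}^i$. This preserves $\mathcal S$ and changes $\chi$ by the vector in (G).

The images of these sets therefore lie in finitely many affine hyperplanes. Exclude these hyperplanes for every $\mathcal A$. For the remaining $l$, every mean equilibrium considered in Theorem 3 has positive active multipliers and $\chi\notin Y_t$. Lemma 3 gives the positive distance $\eta$.

### C. Condition (G) is generic

Take $i=1$, and let $Z$ be the orthogonal projector onto $\ker B_t^{1\top}$. The matrix $(B_t\Delta)^\top Z$ is a rational function of the data.

At $Q=0$, $R=I$ and $A=I$, the range of $B_t\Delta$ is that of $B_tB_t^\top\bar C$. Since $N\ge2$ and $n_x>n_u$, for generic $B_t$ and $\bar C$ this range is not contained in $\operatorname{range}B_t^1$. The rational function is therefore nonzero almost everywhere. Choose $\phi\in\ker B_t^{1\top}$ with $q=(B_t\Delta)^\top\phi\ne0$.

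The matrix $\Delta$ does not involve $B_{t-1}$ or $C_t$, so $q$ can be chosen independently of them. For almost every choice of these two matrices, $B_{t-1}^{1\top}q\ne0$.

In case (i), a vector of $Y_t$ whose blocks $2,\dots,N$ vanish is zero, by the first rank condition. This proves (G). In case (ii), $o_t+1\le n_u<n_x$, so $B_{t-1}^{1\top}[C_t\ \ q]$ has full column rank for almost every choice. This again proves (G).

Fubini's theorem and a finite union over $(t,\bar C)$ complete the proof. $\square$
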